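# Learning Maximum Entropy Rankings in a Nearly Linear Number of Distributed Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preferences over $n$ items are often reported only through summaries, such as how often each item takes each position or how often one item beats another. Maximizing entropy extends such a summary to a distribution over rankings. Ammar and Shah (2012) fit this distribution by a distributed algorithm that calls an approximate marginal oracle once per iteration. Their guarantee for accuracy $\epsilon$ takes more than $(n^2+\|\lambda^*\|_2^2)^2/\epsilon^2$ iterations, where $\lambda^*$ is the unknown optimal parameter.

For position data, we give a distributed algorithm that reaches the same guarantee in $O(n/\sqrt\epsilon+n\log^2 n)$ iterations. The bound does not involve $\lambda^*$ and holds even when no optimal parameter exists. If only $k$ positions are observed, it becomes $O(k/\sqrt\epsilon+k\log^2 n)$. A centralized variant needs $O(k\log^2(n/\epsilon))$ rounds of sampling. For comparison data, we show that the dependence on $\lambda^*$ in the earlier theorem cannot be removed: constant accuracy can require exponentially large parameters.

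**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Statistical Computing

**Keywords:** Ranking, Maximum Entropy, Permanents, Acceleration

## 1. INTRODUCTION

A poll may publish how many voters placed each candidate first, second or third. A store may record how often one product was chosen over another. Many questions about the underlying population cannot be read off these counts. To answer them one needs a distribution over complete rankings that agrees with the counts.

Ammar and Shah [4] use the distribution of maximum entropy for this purpose. It has one parameter for each observed frequency. In their learning algorithm, each parameter is updated from its own frequency and an estimate of the same frequency under the current model. Their convergence theorem [4, Theorem 4] states that, for any $\gamma>0$, the dual objective is within $\epsilon$ of optimal in expectation after

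$$T=\Theta\Big(\epsilon^{-2-\gamma}\big(n^2+\|\lambda^*\|_\infty+\|\lambda^*\|_2^2\big)^{2+\gamma}\Big)\tag{1}$$

iterations. Every iteration requires a new Monte Carlo computation, so this count matters. It is at least of order $n^4/\epsilon^2$, and it is unbounded over the possible data even for fixed $n$. We remove both drawbacks for position data.

| Method | Iterations | Updates |
|---|---|---|
| Subgradient method [4] | bound (1) | local |
| Accelerated gradient [16], radius from [20] | $\tilde O(n^{9/2}/\sqrt\epsilon)$ | local |
| Cutting planes [21], radius from [20] | $\tilde O(n^2)$ | centralized |
| **Theorem 1** | $O(n/\sqrt\epsilon+n\log^2n)$ | local |
| **Theorem 4** | $O(n\log^2(n/\epsilon))$ | centralized, uses samples |

Table 1: Iteration counts when all positions are observed. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$.

**Related Work.** Agrawal, Wang and Ye [1] fit the position model by the ellipsoid method. Singh and Vishnoi [19] reduce entropy maximization to counting for general combinatorial families, provided the data is well inside the marginal polytope. Straszak and Vishnoi [20] remove that proviso for polytopes with small facet coefficients; see also [5]. For position data their bound gives an $\epsilon$-optimal parameter of Euclidean norm $\tilde O(n^4)$. The objective has $n^2$ variables and an $n$-Lipschitz gradient, which yields the second and third rows of Table 1.

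The closest structural result is due to Chen, Guo, Vigoda and Yang [6, Lemma 17], in work on approximating the permanent. They rescale a positive matrix to a stochastic one whose permanental minors are at most a constant times its permanent. Our Theorem 2 applies their rescaling to the maximum entropy parameters. We give a short proof with the best constant, but the rescaling is theirs. Combined with the usual Euclidean analysis of acceleration, it would give $\tilde O(n^{3/2}/\sqrt\epsilon)$ iterations.

Our algorithm combines the iterative scaling inequality of Darroch and Ratcliff [8] with Nesterov's acceleration [16]. See [18] for earlier accelerated forms of iterative scaling and [13] for acceleration with noisy gradients. We couple a descent step with a projected step and let the descent step pay for large gradient coordinates. This idea comes from Allen-Zhu and Orecchia [3], and was used for matrix scaling in [2].

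On the negative side, Franks and Reichenbach [10] prove exponential lower bounds on the norm of near-optimal parameters for array scaling, at accuracy $\exp(-\Omega(n^2\log n))$. Our construction for comparisons works at constant accuracy. It uses three-way tables with prescribed two-way margins, whose expressive power is known from [9], and Maksimenko's encoding of bit strings as rankings [15].

**Our contributions.** The main result is Theorem 1. For position data it replaces (1) by a nearly linear bound that is uniform over all data, while keeping local updates and an approximate oracle. For $\epsilon\ge n^{-2+\Omega(1)}$ it makes polynomially fewer oracle calls than the bound for centralized cutting-plane methods. Theorem 4 gives nearly linearly many rounds for smaller $\epsilon$ as well, when samples from the model are available.

Theorem 3 shows that comparison data behaves differently. There the algorithm of [4] can need exponentially many iterations, as can any method with polynomially bounded steps.

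## 2. MODEL AND PROBLEM STATEMENT

**Model.** There are $n\ge2$ items. A ranking is a permutation $\sigma\in S_n$, with item $i$ in position $\sigma(i)$. The population is described by an unknown distribution on $S_n$. Logarithms are natural, and matrix norms and inner products are entrywise.

**Data.** We consider two kinds.

*First-order marginals:* For some $1\le k\le n$, we observe the $n\times k$ matrix $M$ with entries $m_{ij}=\mathbb P[\sigma(i)=j]$. The setting of [4] is $k=n$. Zero entries are allowed. We identify $\sigma$ with the $n\times k$ matrix $[\mathbb I_{\{\sigma(i)=j\}}]$, which has exactly one $1$ in each column.

*Comparison data:* We observe the matrix $C$ with entries $c_{ij}=\mathbb P[\sigma(i)<\sigma(j)]$ for $i\ne j$. Here we identify $\sigma$ with $[\mathbb I_{\{\sigma(i)<\sigma(j)\}}]$.

For a parameter matrix $\lambda$, define

$$Z(\lambda)=\sum_{\sigma\in S_n}e^{\langle\lambda,\sigma\rangle},\qquad \mathbb P_\lambda(\sigma)=\frac{e^{\langle\lambda,\sigma\rangle}}{Z(\lambda)},\qquad p(\lambda)=\mathsf E_\lambda[\sigma].$$

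The dual objective and its optimal value are

$$F(\lambda)=\langle M,\lambda\rangle-\log Z(\lambda),\qquad F^*=\sup_\lambda F(\lambda).$$

For comparisons, $C$ replaces $M$.

**Remarks.** We use some standard facts about exponential families [22, Chapter 3]. The function $F$ is concave, with gradient $M-p(\lambda)$. Writing $H$ for entropy, every distribution $\nu$ that agrees with the data satisfies

$$F(\lambda)=-H(\nu)-\mathrm{KL}(\nu\,\|\,\mathbb P_\lambda)\le -H(\nu).\tag{2}$$

If $\mu^*$ has maximum entropy among these distributions, then $F^*=-H(\mu^*)$. Hence $F^*-F(\lambda)=\mathrm{KL}(\mu^*\|\mathbb P_\lambda)$.

Call the data *interior* if it comes from a distribution with full support. In that case $F$ has a maximizer $\lambda^*$, and $\mathbb P_{\lambda^*}=\mu^*$.

**Goal.** As in [4], we seek $\lambda$ with $\mathsf E[F(\lambda)]\ge F^*-\epsilon$, where $0<\epsilon\le1$. In iteration $t$ the algorithm submits one parameter $\lambda^t$ to an oracle and receives a nonnegative estimate $\hat p^t$ of $p(\lambda^t)$. The error is $\xi^t=\hat p^t-p(\lambda^t)$. Throughout, we set

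$$R=3\log(8n/\epsilon),\qquad \delta=2ne^{-R}.$$

**Result outline.** Section 3 states the convergence rate and the bounds on the size of the parameters. Section 4 gives the algorithms, and Section 5 discusses their cost. All proofs are in Section 6.

## 3. MAIN RESULTS

### 3.1 Rate of Convergence

**THEOREM 1.** *For any first-order data $M$ on $k$ positions, Algorithm 1 stops after a deterministic number of iterations*

$$T\le \frac{28k}{\sqrt\epsilon}+8kR\log(4kR^3)+2=O\Big(\frac{k}{\sqrt\epsilon}+k\log^2n\Big).$$

*Suppose that in every iteration the oracle satisfies*

$$\big\|\mathsf E[\xi^t\mid\hat p^1,\dots,\hat p^{t-1}]\big\|_1\le\frac{\epsilon}{4R},\qquad \mathsf E\|\xi^t\|_2^2\le\frac{\epsilon k}{16nR^2T}.\tag{3}$$

*Then the output $\lambda$ satisfies $\mathsf E[F(\lambda)]\ge F^*-\epsilon$.*

Since $T=O(kR^2/\sqrt\epsilon)$, condition (3) holds whenever $\|\xi^t\|_1\le c\,\epsilon/(\sqrt nR^2)$ for a small absolute constant $c$. By comparison, [4] requires $\|\xi^t\|_1=O(\epsilon/n^2)$ throughout the second half of its run.

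### 3.2 Size of the Parameters

For interior first-order data with row sums $r_i$, define the $n\times k$ matrix $\theta(M)$ by

$$\theta_{ij}(M)=\begin{cases}-\log(1-r_i),&k<n,\\0,&k=n.\end{cases}$$

**THEOREM 2.** *For interior first-order data, $F$ has a maximizer of the form $\lambda^*_{ij}=\theta_{ij}(M)+\log B_{ij}$, where*

$$\sum_iB_{ij}=1\quad\text{for all }j,\qquad B_{ij}\ge \tfrac12m_{ij}\quad\text{for all }i,j.$$

*Even for $k=n$, the factor $\frac12$ cannot be replaced by a larger absolute constant.*

We use this theorem to bound the squared distance from $\log M$ to $\log B$, weighted by $M$, by $k$. If $F$ were $O(k)$-smooth in the same weighted norm, acceleration would give $O(k/\sqrt\epsilon)$ iterations at once. That smoothness can fail where a model marginal is much larger than the observed one. Algorithm 1 is designed to handle such coordinates.

### 3.3 Comparison Data

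Let $\varphi_1=\varphi_2=1,\varphi_3=2,\dots$ be the Fibonacci numbers.

**THEOREM 3.** *Let $\ell\ge3$ and $n\ge12\ell$. There is interior comparison data on $n$ items such that*

$$F(\lambda)<F^*-\tfrac12\qquad\text{whenever }\|\lambda\|_1\le\varphi_\ell/6.$$

With estimates in $[0,1]$, the iterates of [4] satisfy $\|\lambda^t\|_1\le2n^2\sqrt t$. Taking $\ell=\lfloor n/12\rfloor$, that algorithm therefore needs $2^{\Omega(n)}$ iterations for $\epsilon=1/2$, even with an exact oracle. The same holds for any method whose starting point and steps have polynomial norm.

## 4. LEARNING THE MAX-ENT MODEL

Let $U$ be the $n\times k$ matrix with all entries $1/n$. Put

$$M_s=(1-s)M+sU,\qquad\theta=\theta(M_\delta).$$

The offset $\theta$ is zero when $k=n$. Otherwise it is computed once from the row sums of $M$. Matrix operations in Algorithm 1 are entrywise, and $\Pi$ is projection onto $[-R,0]$.

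---

**Algorithm 1** Distributed MaxEnt Estimation

**Require:** Data $M$ and accuracy $\epsilon$.

1. Set $w=M+1/(nR^2)$, $\;y^0=z^0=\max\{\log M,-R\}$ and $\Gamma_0=1/R$.
2. **for** $t=1,2,\dots$ **do**
3. $\quad\tau_t=\min\Big\{\dfrac1{8kR},\dfrac1{4\sqrt{k\Gamma_{t-1}}}\Big\},\quad\Gamma_t=\dfrac{\Gamma_{t-1}}{1-\tau_t},\quad a_t=\tau_t\Gamma_t$
4. $\quad x^t=(1-\tau_t)y^{t-1}+\tau_tz^{t-1}$
5. $\quad$Query the oracle at $\lambda^t=x^t+\theta$, and set $g^t=\hat p^t-M$.
6. $\quad y^t=x^t-\dfrac1k\cdot\dfrac{g^t}{\hat p^t+w}$
7. $\quad z^t=\Pi\big(z^{t-1}-a_tg^t/w\big)$
8. $\quad$**if** $\Gamma_t\ge12k/\epsilon$, **return** $y^t+\theta$.

---

The scalars in line 3 depend only on $n,k,\epsilon$ and $t$. The updates of entry $(i,j)$ read only its own state, $m_{ij}$ and $\hat p^t_{ij}$. The algorithm is thus distributed in the same sense as that of [4].

### An Approximate Oracle

The average of $N$ independent samples from $\mathbb P_{\lambda^t}$ is unbiased and has $\mathsf E\|\xi^t\|_2^2\le k/N$. It satisfies (3) with $N=\lceil16nR^2T/\epsilon\rceil$. A complete run then uses $\tilde O(nk^2/\epsilon^2)$ samples.

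An oracle can also be built without exact sampling. Each marginal is a known weight times a ratio of two permanents (Section 6.1). Jerrum, Sinclair and Vigoda [12] give a fully polynomial randomized approximation scheme for the permanent of a nonnegative matrix. If the estimated marginals are truncated to $[0,1]$, then inverse-polynomial relative error and failure probability suffice for (3). Line 6 moves each entry by at most $1/k$, so all queries satisfy $\|\lambda^t\|_\infty\le2R+T/k$. The total time is therefore polynomial in $n$ and $1/\epsilon$, uniformly over the data.

### Reusing the Samples

Samples also describe the model at nearby parameters, by reweighting. This is the Monte Carlo likelihood method of Geyer and Thompson [11]. We restrict each step to a small box, as in the trust-region methods of [2, 7].

---

**Algorithm 2** MaxEnt Estimation by Reweighting

1. Set $x^0=0$, $\;T=\lceil kR^2\rceil$ and $N=\lceil32e^8nk^2R^2/\epsilon^2\rceil$.
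2. **for** $t=1,\dots,T$ **do**
3. $\quad$Draw $\sigma_1,\dots,\sigma_N$ independently from $\mathbb P_{x^{t-1}+\theta}$.
4. $\quad$Choose $\Delta$ to minimize $\hat G(\Delta)=\frac1N\sum_{q=1}^Ne^{\langle\Delta,\sigma_q-M\rangle}$, subject to $\|\Delta\|_\infty\le1/k$ and $x^{t-1}+\Delta\in[-R,0]^{n\times k}$.
5. $\quad x^t=x^{t-1}+\Delta$
6. **return** $x^T+\theta$.

---

**THEOREM 4.** *For any first-order data on $k$ positions, Algorithm 2 uses $O(k\log^2(n/\epsilon))$ rounds of sampling, and its output satisfies $\mathsf E[F(\lambda)]\ge F^*-\epsilon$.*

## 5. SCALABILITY

Our claims here are analytical; we report no experiments. Outside the oracle, Algorithm 1 stores $O(1)$ numbers per parameter and performs $O(1)$ arithmetic operations per parameter per iteration. For $k=n$, a cutting-plane method instead maintains a matrix with $n^4$ entries.

When only a fixed number of top positions is observed, the iteration count grows polylogarithmically with the number of items. Algorithm 2 needs fewer rounds at high accuracy, but it solves a convex program in each round.

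## 6. PROOFS

We prove Theorem 2 first, since both convergence proofs depend on it.

### 6.1 Proof of Theorem 2

We use Alexandrov's inequality for permanents [14, Chapter 12]. Fix $n-2$ positive vectors in $\mathbb R^n$, and let $Q(v,v')$ be the permanent of the matrix with these columns together with $v$ and $v'$. This is a symmetric bilinear form. The inequality states that for positive $b$ and any real $v$,

$$Q(b,v)^2\ge Q(b,b)\,Q(v,v).$$

We need a classical consequence, known as Fenchel's inequality. For nonnegative $a,c$ and positive $b$,

$$Q(a,c)\,Q(b,b)\le2\,Q(a,b)\,Q(b,c).\tag{4}$$

To check it, write $\alpha=Q(a,b)$, $\beta=Q(b,b)>0$ and $\gamma=Q(b,c)$. The form $-Q$ is positive semidefinite on $\{v:Q(b,v)=0\}$. This subspace contains $a-(\alpha/\beta)b$ and $c-(\gamma/\beta)b$. Applying Cauchy–Schwarz to these two vectors gives

$$\Big(Q(a,c)-\frac{\alpha\gamma}\beta\Big)^2\le\Big(\frac{\alpha^2}\beta-Q(a,a)\Big)\Big(\frac{\gamma^2}\beta-Q(c,c)\Big)\le\Big(\frac{\alpha\gamma}\beta\Big)^2,$$

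which implies (4).

Now take any maximizer $\lambda$, so that $p(\lambda)=M$. Let $A$ be $[e^{\lambda_{ij}}]$ followed by $n-k$ columns of ones. Let $A(i|j)$ be $A$ with row $i$ and column $j$ deleted, and put

$$h_{ij}=\frac{\operatorname{per}A(i|j)}{\operatorname{per}A}.$$

Then $\mathbb P_\lambda[\sigma(i)=j]=A_{ij}h_{ij}$ for all $i,j\le n$. Following the rescaling of [6], define

$$s_j=\sum_iA_{ij}h_{in},\qquad B_{ij}=A_{ij}h_{in}/s_j\qquad(j\le k).$$

The columns of $B$ sum to one. If $j=n$, then $s_j=1$ and $B_{ij}=m_{ij}$.

If $j\ne n$, form $Q$ from the columns of $A$ other than $j$ and $n$. Let $a$ be column $n$, let $b$ be column $j$, and let $c$ be the $i$th unit vector. After division by $\operatorname{per}A$, the values $Q(a,c)$, $Q(b,b)$, $Q(a,b)$, $Q(b,c)$ are $h_{ij}$, $s_j$, $1$, $h_{in}$, respectively. Thus (4) reads $h_{ij}s_j\le2h_{in}$, and so

$$m_{ij}=A_{ij}h_{ij}\le2B_{ij}.$$

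It remains to check that $\theta(M)+\log B$ is a maximizer. If $k=n$, it differs from $\lambda$ by row and column constants, which do not change $F$. If $k<n$, the last $n-k$ columns of $A$ are all ones, so $h_{in}=(1-r_i)/(n-k)$. Then

$$\theta_{ij}(M)+\log B_{ij}=\lambda_{ij}-\log\big((n-k)s_j\big),$$

and column constants again do not change $F$.

For sharpness, let $k=n\ge3$ and read indices modulo $n$. Take $A_{jj}=1$, $A_{j+1,j}=n^{-1/n}$, and all other entries equal to $\eta>0$. Let $M$ be the marginals of this model. As $\eta\to0$, every $m_{jj}$ tends to $n/(n+1)$.

Any $B$ that defines the same distribution has $\prod_j(B_{j+1,j}/B_{jj})=1/n$, since this is the ratio of the probabilities of two rankings. If its columns sum to one, then some $j$ has $B_{jj}\le1/(1+n^{-1/n})$. This bound tends to $1/2$ as $n\to\infty$. □

### 6.2 Proof of Theorem 1

Write $f(x)=-F(x+\theta)$ and $K=[-R,0]^{n\times k}$. The function $f$ is convex, and its gradient $p(x+\theta)-M$ has $\ell_1$ norm at most $2k$. Hence

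$$f(x)-f(x')\le2kR\qquad(x,x'\in K).\tag{5}$$

We first find a nearly optimal point close to $z^0$.

**LEMMA 1.** *There is $u\in K$ with*

$$f(u)\le-F^*+\frac\epsilon4,\qquad\sum_{i,j}w_{ij}(z^0_{ij}-u_{ij})^2\le2k.$$

PROOF. Put $\kappa=8n/\epsilon\ge16$. Then $\delta=\epsilon/(4\kappa^2)\le1/1024$, and

$$2k\delta(2R+1)\le\frac{\epsilon^2}{16}\cdot\frac{6\log\kappa+1}{\kappa}\le\frac\epsilon4.\tag{6}$$

For $0<s<1$ the data $M_s$ is interior, and its objective is

$$F_s(\lambda)=F(\lambda)+s\langle U-M,\lambda\rangle.$$

Let $\lambda_s=\theta(M_s)+\log B_s$ be the maximizer from Theorem 2. The entries of $B_s$ lie in $[s/(2n),1]$. If $k<n$, the row sums of $M_s$ are at most $1-s/n$, so the entries of $\theta(M_s)$ lie in $[0,\log(n/s)]$. In all cases $\|\lambda_s\|_\infty\le\log(2n/s)$.

The function $\psi(s)=\max_\lambda F_s(\lambda)$ is a supremum of affine functions of $s$, so it is convex. At $s$ it has the subgradient $\langle U-M,\lambda_s\rangle$, whose absolute value is at most $2k\log(2n/s)$. Also $\liminf_{s\to0}\psi(s)\ge F^*$, because $F_s(\lambda)\to F(\lambda)$ for every fixed $\lambda$. Integrating,

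$$\psi(\delta)\ge F^*-\int_0^\delta2k\log(2n/s)\,ds=F^*-2k\delta(R+1).$$

Moreover $F(\lambda_\delta)\ge\psi(\delta)-2k\delta R$. Take $u=\log B_\delta$. It lies in $K$ because $\delta/(2n)=e^{-R}$. Since $f(u)=-F(\lambda_\delta)$, the first claim follows from (6).

For the second claim we use that $\log^2v\le v$ for $v\ge0.496$. On $[0.496,1]$ this follows by monotonicity from $\log^2(0.496)<0.492$. On $[1,\infty)$ the maximum of $(\log^2v)/v$ is $4/e^2<1$.

If $m_{ij}>0$, then $v=e^{u_{ij}}/m_{ij}\ge(1-\delta)/2\ge0.496$. Since $u_{ij}\ge-R$, we get

$$m_{ij}(z^0_{ij}-u_{ij})^2\le m_{ij}(\log m_{ij}-u_{ij})^2\le e^{u_{ij}}.$$

Entries with $m_{ij}=0$ contribute nothing, and $\sum_{i,j}e^{u_{ij}}=k$. The term $1/(nR^2)$ in $w$ adds at most $nk\cdot R^2/(nR^2)=k$. □

The next two lemmas analyze one iteration. We drop the superscript $t$ from $g,\hat p,\xi$ and put

$$d=\hat p+w,\qquad D_t=\frac1{4k}\sum_{i,j}\frac{g_{ij}^2}{d_{ij}}.$$

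**LEMMA 2.** $\displaystyle f(y^t)\le f(x^t)-D_t+\frac{4nR^2}k\|\xi\|_2^2$.

PROOF. Let $s=g/d$ and $p=p(\lambda^t)$. Every entry of $s$ lies in $[-1,1]$. Since $\sigma$ has exactly $k$ ones, Jensen's inequality gives

$$e^{-\langle s,\sigma\rangle/k}\le\frac1k\sum_{i,j}\sigma_{ij}e^{-s_{ij}}.$$

Using $\log v\le v-1$ and $\sum_{i,j}p_{ij}=k$, we obtain

$$f(y^t)-f(x^t)=\log\mathsf E_{\lambda^t}e^{-\langle s,\sigma\rangle/k}+\frac{\langle M,s\rangle}k\le\frac1k\sum_{i,j}\big[p_{ij}(e^{-s_{ij}}-1)+m_{ij}s_{ij}\big].$$

Fix an entry and drop its indices. Since $p=\hat p-\xi$ and $g=ds$, the bracket equals

$$-ds^2+\hat p\,(e^{-s}-1+s)-\xi\,(e^{-s}-1).$$

The middle term is at most $ds^2/2$. For $s\ge0$, this follows from $\hat p\le d$ and $e^{-s}-1+s\le s^2/2$. For $s<0$, we have $\hat p<m\le w$, so $\hat p\le d/2$, and also $e^{-s}-1+s\le s^2$.

The last term is at most $2|\xi||s|\le ds^2/4+4\xi^2/d$. Since $d\ge1/(nR^2)$, the bracket is at most $-g^2/(4d)+4nR^2\xi^2$. Summing over the entries proves the lemma. □

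Write $\|v\|_w^2=\sum_{i,j}w_{ij}v_{ij}^2$.

**LEMMA 3.** $\displaystyle a_t\langle g,z^{t-1}-u\rangle\le\tfrac12\|z^{t-1}-u\|_w^2-\tfrac12\|z^t-u\|_w^2+\Gamma_tD_t$.

PROOF. Since $\tau_t\le1/2$, we have $\Gamma_t\le2\Gamma_{t-1}$. The two bounds defining $\tau_t$ therefore give

$$a_t^2\le\frac{\Gamma_t}{8k},\qquad a_tR\le\frac{\Gamma_t}{8k}.\tag{7}$$

Fix an entry, with old value $z$ and new value $z'$. The optimality condition for the projection is $\big(a_tg+w(z'-z)\big)(u-z')\ge0$. It rearranges to

$$a_tg(z-u)\le\tfrac w2(z-u)^2-\tfrac w2(z'-u)^2+\rho,$$

where

$$\rho=a_tg(z-z')-\tfrac w2(z-z')^2.$$

It suffices to show that $\rho\le\Gamma_tg^2/(4kd)$. Note that $d=g+m+w\le|g|+2w$.

If $|g|\le2w$, then $d\le4w$. Maximizing $\rho$ over $z-z'$ and using (7),

$$\rho\le\frac{a_t^2g^2}{2w}\le\frac{\Gamma_tg^2}{16kw}\le\frac{\Gamma_tg^2}{4kd}.$$

If $|g|>2w$, then $d\le2|g|$. Using $|z-z'|\le R$ and (7),

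$$\rho\le a_tR|g|\le\frac{\Gamma_t|g|}{8k}\le\frac{\Gamma_tg^2}{4kd}.\qquad\square$$

We now combine the lemmas using the potential

$$\Phi_t=\Gamma_t\big(f(y^t)-f(u)\big)+\tfrac12\|z^t-u\|_w^2.$$

By (5) and Lemma 1, $\Phi_0\le2k+k=3k$.

We have $\Gamma_t=\Gamma_{t-1}+a_t$ and $\Gamma_tx^t=\Gamma_{t-1}y^{t-1}+a_tz^{t-1}$. Also $\nabla f(x^t)=g^t-\xi^t$. Convexity of $f$ therefore gives

$$\Gamma_tf(x^t)-\Gamma_{t-1}f(y^{t-1})-a_tf(u)\le a_t\langle g^t-\xi^t,z^{t-1}-u\rangle.$$

Add $\Gamma_t$ times the inequality of Lemma 2, and apply Lemma 3. The terms $\Gamma_tD_t$ cancel, leaving

$$\Phi_t-\Phi_{t-1}\le-a_t\langle\xi^t,z^{t-1}-u\rangle+\frac{4nR^2\Gamma_t}k\|\xi^t\|_2^2.$$

The matrix $z^{t-1}-u$ is determined by the earlier answers, and its entries are at most $R$ in absolute value. By (3), the expectation of the right side is at most $\epsilon a_t/4+\epsilon\Gamma_t/(4T)$. Since $\sum_ta_t\le\Gamma_T$ and $\Gamma_t\le\Gamma_T$,

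$$\mathsf E\,\Phi_T\le3k+\epsilon\Gamma_T/2.$$

Dividing by $\Gamma_T\ge12k/\epsilon$ gives $\mathsf Ef(y^T)-f(u)\le3\epsilon/4$. With Lemma 1, this proves the accuracy guarantee.

Finally we count the iterations. While $\Gamma_{t-1}\le4kR^2$, we have $\tau_t=1/(8kR)$ and $\Gamma_t\ge e^{\tau_t}\Gamma_{t-1}$. As $\Gamma_0=1/R$, there are at most $1+8kR\log(4kR^3)$ such iterations. In each later iteration,

$$\sqrt{\Gamma_t}\ge(1+\tau_t/2)\sqrt{\Gamma_{t-1}}=\sqrt{\Gamma_{t-1}}+\frac1{8\sqrt k}.$$

There are at most $1+8\sqrt{12}\,k/\sqrt\epsilon\le1+28k/\sqrt\epsilon$ of these. The asymptotic form follows from $R\log(4kR^3)=O(R^2)=O(\log^2n+\epsilon^{-1/2})$. □

### 6.3 Proof of Theorem 3

We construct two distributions whose comparison matrices are exponentially close. The first is the only distribution with its comparison matrix, and the entropy of the second is larger by $\log2$.

*Step 1: a family of matrices.* Let $e_0,\dots,e_\ell$ be the unit vectors of $\mathbb R^{\ell+1}$. A *move* is a matrix $(e_\alpha-e_{\alpha'})(e_\beta-e_{\beta'})^{\mathsf T}$ with $\alpha\ne\alpha'$ and $\beta\ne\beta'$. It has two entries $+1$ and two entries $-1$, and its row and column sums vanish.

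Put $E_{\alpha,\beta}=(e_\alpha-e_0)(e_\beta-e_0)^{\mathsf T}$. Let $\mathcal V$ consist of $E_{1,1}$, $E_{2,2}$ and, for each $3\le j\le\ell$, the four moves

$$E_{j,j-1}-E_{j-1,j-1},\qquad E_{j-2,j}-E_{j-2,j-2},\qquad-E_{j-2,j-1},$$

$$E_{j,j}+E_{j-2,j-1}-E_{j,j-1}-E_{j-2,j}.$$

Thus $|\mathcal V|=4\ell-6$. These four moves sum to $E_{j,j}-E_{j-1,j-1}-E_{j-2,j-2}$. By induction, there are nonnegative integers $\omega_V$ with

$$E_{\ell,\ell}=\sum_{V\in\mathcal V}\omega_VV,\qquad S:=\sum_V\omega_V\ge\varphi_\ell.\tag{8}$$

On the other hand, no nontrivial nonnegative combination of $\mathcal V$ is zero. To see this, define a matrix $Y$ by $Y_{j,j}=4^j$ for $j\ge1$ and, for $3\le j\le\ell$,

$$Y_{j,j-1}=4^{j-1}+1,\qquad Y_{j-2,j}=4^{j-2}+1,\qquad Y_{j-2,j-1}=-1.$$

All other entries are zero. The inner products of $Y$ with the four moves are $1,1,1$ and $11\cdot4^{j-2}-3$. Those with $E_{1,1}$ and $E_{2,2}$ are $4$ and $16$. All are positive, which proves the claim.

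*Step 2: two distributions on triples.* Draw $V\in\mathcal V$ with probability $\omega_V/S$. Let $\nu$ be the law of $(V,\alpha,\beta)$ when $(\alpha,\beta)$ is uniform on the two negative entries of $V$. Let $\nu'$ be its law when $(\alpha,\beta)$ is uniform on all four nonzero entries. Then

$$H(\nu')=H(\nu)+\log2,\qquad\nu'(V,\cdot,\cdot)-\nu(V,\cdot,\cdot)=\frac{\omega_V}{4S}V.$$

The two laws have the same $(V,\alpha)$ and $(V,\beta)$ marginals. By (8), their $(\alpha,\beta)$ marginals are at total variation distance $1/(2S)$.

We claim that $\nu$ is determined by its three pairwise marginals. Suppose $\tilde\nu$ has the same ones. Each slice $\tilde\nu(V,\cdot,\cdot)$ has the row and column sums of $\nu(V,\cdot,\cdot)$. It is therefore supported on the $2\times2$ block of $V$, and equals $\nu(V,\cdot,\cdot)+t_VV$ for some $t_V$. We have $t_V\ge0$, because $\nu$ vanishes at the positive entries of $V$. Equality of the $(\alpha,\beta)$ marginals gives $\sum_Vt_VV=0$. By Step 1, every $t_V$ is zero.

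*Step 3: from triples to bits.* Encode each coordinate of the triple by its indicator vector. This gives a string $x\in\{0,1\}^L$ in three groups, where $L=6\ell-4$.

Consider any law on strings with the same two-bit marginals as the image of $\nu$. Within each group, two bits are never both one, and the expected number of ones is one. So the string almost surely encodes a triple. By Step 2, the law is the image of $\nu$.

*Step 4: from bits to rankings.* We use the encoding of [15] and verify the properties we need. Take items $a_i,b_i$ for $1\le i\le L$. The ranking $\sigma_x$ lists:

1. the items $a_i$ with $x_i=1$;
2. the consecutive pairs $b_i,a_i$ with $x_i=0$;
3. the items $b_i$ with $x_i=1$.

Each part is in decreasing order of $i$. The other $n-2L$ items come last, in a fixed order. For $i<j$, the relative orders are as follows.

| $(x_i,x_j)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
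|---|---|---|---|---|
| Order | $a_ja_ib_jb_i$ | $a_ib_ja_jb_i$ | $a_jb_ia_ib_j$ | $b_ja_jb_ia_i$ |

Let $\mu,\mu'$ be the images of $\nu,\nu'$, with comparison matrices $C,C'$. The encoding is injective. Each comparison depends on at most two bits, and hence on at most two coordinates of the triple. Therefore

$$H(\mu')=H(\mu)+\log2,\qquad\|C-C'\|_\infty\le\frac1{2S}.\tag{9}$$

Next we show that $\mu$ is the only distribution with comparison matrix $C$. Write $[a\prec b]$ for the indicator that $a$ precedes $b$. For $i<j$, the three quantities

$$[b_i\prec a_j],$$

$$[a_i\prec b_i]+[b_i\prec b_j]-[a_i\prec b_j],$$

$$[a_i\prec a_j]+[a_j\prec b_j]-[a_i\prec b_j]$$

are nonnegative on every ranking, by transitivity. By the table, they vanish on every $\sigma_x$. So they vanish almost surely under any distribution with comparison matrix $C$. Such a distribution also keeps the extra items in their fixed places.

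Take a ranking in its support and put $x_i=[a_i\prec b_i]$. If $x_i=1$ or $x_j=1$, the last two equations force $a_i\prec b_j$. If both are zero, then $b_j\prec a_j\prec b_i\prec a_i$. Thus

$$[a_i\prec b_j]=\max(x_i,x_j).$$

The three equations now determine the other comparisons between $\{a_i,b_i\}$ and $\{a_j,b_j\}$, so the ranking is $\sigma_x$. Furthermore, $C$ determines $\mathsf Ex_i$, $\mathsf Ex_j$ and $\mathsf E\max(x_i,x_j)$, and hence every two-bit marginal. By Step 3, the distribution is $\mu$.

*Step 5: interior data.* Let $C_\eta$ be the comparison matrix of the mixture of $\mu$ and the uniform distribution, with weight $\eta>0$ on the latter. Let $\mu_\eta$ be the maximum entropy distribution for $C_\eta$.

As $\eta\to0$, every limit point of $\mu_\eta$ has comparison matrix $C$. By compactness and Step 4, $\mu_\eta\to\mu$. Fix $\eta\le1/S$ small enough that $H(\mu_\eta)\le H(\mu)+0.01$.

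Take $C_\eta$ as the data, so that $F^*=-H(\mu_\eta)$. By (9), $\|C_\eta-C'\|_\infty\le1/S$. Applying (2) to the data $C'$ then gives $F(\lambda)\le-H(\mu')+\|\lambda\|_1/S$. Consequently

$$F^*-F(\lambda)\ge\log2-0.01-\|\lambda\|_1/S.$$

This exceeds $1/2$ whenever $\|\lambda\|_1\le\varphi_\ell/6\le S/6$. □

### 6.4 Proof of Theorem 4

We keep $f$, $K$ and $u$ from Section 6.2. Condition on $x=x^{t-1}$, and let $\mathcal D$ be the feasible set in line 4. For each fixed $\Delta\in\mathcal D$, we have $|\langle\Delta,\sigma-M\rangle|\le2$ and

$$G(\Delta):=\mathsf E\,\hat G(\Delta)=e^{f(x+\Delta)-f(x)}\ge e^{-2}.$$

We use two standard inequalities [17, Lemmas 26.2 and 26.9]. First, the expected supremum of a mean minus its empirical average is at most twice the expected Rademacher average. Second, composing with an $L$-Lipschitz function multiplies a Rademacher average by at most $L$.

The exponential is $e^2$-Lipschitz on $[-2,2]$. With independent uniform signs $\zeta_q$, we get

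$$\mathsf E\sup_{\mathcal D}(G-\hat G)\le2e^2\,\mathsf E\sup_{\Delta\in\mathcal D}\Big\langle\Delta,\frac1N\sum_q\zeta_q(\sigma_q-M)\Big\rangle\le2e^2\sqrt{\frac{2n}N}.$$

The last step uses $\|\Delta\|_2^2\le n/k$ and $\|\sigma_q-M\|_2^2\le2k$.

The point $\Delta'=(u-x)/(kR)$ lies in $\mathcal D$. The chosen step $\Delta$ has $\hat G(\Delta)\le\hat G(\Delta')$. Using $\log v\le v-1$,

$$f(x^t)-f(x+\Delta')\le\frac{G(\Delta)-G(\Delta')}{G(\Delta')}\le\frac{\sup_{\mathcal D}(G-\hat G)+\hat G(\Delta')-G(\Delta')}{G(\Delta')}.$$

The conditional expectation of the right side is at most $2e^4\sqrt{2n/N}\le\epsilon/(2kR)$. By convexity of $f$, it follows that

$$\mathsf E\big[f(x^t)-f(u)\big]\le\Big(1-\frac1{kR}\Big)\mathsf E\big[f(x^{t-1})-f(u)\big]+\frac\epsilon{2kR}.$$

Iterating for $T\ge kR^2$ rounds and using (5) and (6) gives

$$\mathsf Ef(x^T)-f(u)\le2kRe^{-R}+\frac\epsilon2\le\delta R+\frac\epsilon2\le\frac{3\epsilon}4.$$

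Lemma 1 completes the proof. □

## 7. CONCLUSION

The convergence theorem of Ammar and Shah gives one bound for two kinds of data, but the two behave very differently. First-order marginals can be fitted by local updates in $O(n/\sqrt\epsilon+n\log^2n)$ iterations, whatever their values. Comparisons can force exponentially large parameters at constant accuracy.

We have not shown that the rate in Theorem 1 is optimal, and a sublinear number of local iterations may be possible. It would also be useful to identify natural classes of comparison data for which the parameters stay small.

## 8. REFERENCES

[1] S. Agrawal, Z. Wang, and Y. Ye. Parimutuel betting on permutations. In *WINE*, 2008.

[2] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson. Much faster algorithms for matrix scaling. In *FOCS*, 2017.

[3] Z. Allen-Zhu and L. Orecchia. Nearly linear-time packing and covering LP solvers. *Mathematical Programming*, 175, 2019.

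[4] A. Ammar and D. Shah. Efficient rank aggregation using partial data. In *SIGMETRICS*, 2012.

[5] P. Bürgisser, Y. Li, H. Nieuwboer, and M. Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110, 2020.

[6] X. Chen, H. Guo, E. Vigoda, and X. Yang. An $\tilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717, 2026.

[7] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *FOCS*, 2017.

[8] J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43, 1972.

[9] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17, 2006.

[10] C. Franks and P. Reichenbach. Barriers for recent methods in geodesic optimization. arXiv:2102.06652, 2021.

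[11] C. J. Geyer and E. A. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *Journal of the Royal Statistical Society B*, 54, 1992.

[12] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51, 2004.

[13] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

[14] J. H. van Lint and R. M. Wilson. *A Course in Combinatorics*. Second edition, Cambridge University Press, 2001.

[15] A. N. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170, 2017.

[16] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

[17] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

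[18] Y. She and S. Tang. Iterative proportional scaling revisited: a modern optimization perspective. arXiv:1610.02588, 2016.

[19] M. Singh and N. K. Vishnoi. Entropy, optimization and counting. In *STOC*, 2014.

[20] D. Straszak and N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. In *COLT*, 2019.

[21] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

[22] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.
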